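# Crowdsourced hierarchical clustering in few batches: exact query exponents for binary hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowdsourced clustering algorithms often ask workers to point out the outlier among three items, and collect the answers in a few parallel batches. Suppose that the answers agree with an unknown binary hierarchy on $n$ items, which is to be recovered exactly. This is known to take $\Theta(n^3)$ queries in one batch, and $\Theta(n\log n)$ queries if the number of batches is unrestricted. We determine the exponent of $n$ for every fixed number $r$ of batches.

For randomised algorithms, $\Theta(n^{e_r})$ queries are necessary and sufficient, where $e_1,\dots,e_7$ are $3,\ 2,\ \frac{21}{13},\ \frac{55}{39},\ \frac97,\ \frac{573}{473},\ \frac{3383}{2895}$, and $e_r=r/(r-1)$ for $r\ge8$. For deterministic algorithms the answer is $n^{1+2/r}$, up to a polylogarithmic factor. Randomisation thus saves a polynomial factor from three batches on, which it never does for sorting. We also show that if only the clusterings with parts of size at least $n/(2k)$ are wanted, and $n\ge k^4$, the randomised cost is $nk^{2/(2r-1)}$, up to factors polylogarithmic in $k$.

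## I. Introduction

Hierarchical clustering organises a collection of items into nested groups. It is a common first step in exploring data, since it does not commit to a number of clusters. When the items are photographs or texts, the similarity judgements can be left to human workers, who receive them as small tasks (HITs) on a crowdsourcing platform.

Ukkonen [1] asks two things of such an algorithm: a) its HITs should be *simple*, and b) they should all be *solvable in parallel*. His method meets a) by using relative distance comparisons, in which a worker sees three items and selects the outlier [2]. It meets b) by collecting all comparisons in one batch. He also names agglomerative clustering from such comparisons as a direction for further work. In this paper we ask *what requirement b) costs, and how much of that cost disappears when two, three or $r$ batches are allowed*.

We use the standard model in which the answers agree with an unknown binary hierarchy. Its two extremes are well understood. Sequential algorithms need $\Theta(n\log n)$ queries [3]–[5], and Afshar et al. [6] reach this number with $O(\log n)$ batches. With a single batch, Emamjomeh-Zadeh and Kempe [5] showed that $\Omega(n^3)$ queries are needed. One batch of random queries can be much cheaper for other goals, such as recovering a planted flat clustering [7] or approximating a tree [8].

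The corresponding question for sorting is classical [9], [10], and crowdsourcing has renewed interest in rounds of comparisons [11]. For fixed $r$, sorting in $r$ rounds takes $\Theta(n^{1+1/r})$ comparisons with randomisation [12], [13], and at most a polylogarithmic factor more without it [14]. Rounds have also been studied for flat clustering with same-cluster queries [15], [16]. Sorting is the special case of our problem in which every internal node has a leaf child, so its lower bound applies here. To our knowledge, no stronger lower bound was known for any fixed $r\ge2$. Table I shows that the true exponents are larger.

**Table I.** Exponent of $n$ in the number of queries.

| Batches $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | $r\ge8$ |
|---|---|---|---|---|---|---|---|---|
| Sorting (known) | 2 | 3/2 | 4/3 | 5/4 | 6/5 | 7/6 | 8/7 | $1+1/r$ |
| Hierarchies, randomised ($e_r$) | 3 | 2 | 21/13 | 55/39 | 9/7 | 573/473 | 3383/2895 | $1+1/(r-1)$ |
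| Hierarchies, deterministic | 3 | 2 | 5/3 | 3/2 | 7/5 | 4/3 | 9/7 | $1+2/r$ |

The intuition is as follows. A query says something about the inside of a cluster only if all three of its items belong to that cluster. Hence $m$ blind queries per item narrow down an item's location by a factor of about $\sqrt m$. If the other two items are *helpers* whose locations are known, the factor is about $m$.

A randomised algorithm can prepare helpers by spending extra queries on a small random sample. This sample needs helpers of its own, and so on, and balancing all the samples produces the irregular exponents. A deterministic algorithm cannot do this, because an adversary can make any small favoured set useless.

**Our contributions, all for binary hierarchies, are these:**

1. We prove the lower bounds $\Omega(n^{1+2/r})$ for deterministic and $\Omega(n^{e_r})$ for randomised algorithms, for every fixed $r$ (Section II). The second holds even if a small constant fraction of the clusters may be missed.
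2. We give a randomised algorithm that is always correct and asks $O(n^{e_r})$ queries in expectation (Section III).
3. We give a deterministic algorithm that asks $O(n^{1+2/r}\log^4n)$ queries (Section IV). It uses graphs whose existence we show by the probabilistic method.
4. We derive nearly tight bounds for balanced flat clusterings contained in the hierarchy, and extend the randomised exponents to independent noise (Section V).

Random pivots, expanding graphs and Turán-type adversaries come from parallel sorting and selection [9], [12], [14]. Our sampling estimate is in the style of Clarkson and Shor [17]. The main new ingredients are the recursive system of samples and a lower bound that follows the same recursion.

## II. Problem definitions and analysis

### A. Background about hierarchies

Let $U$ be a set of $n$ items. A *hierarchy* $T$ is a rooted tree with leaf set $U$ in which every internal node has two children. The leaves below a node form a *cluster*. For nonempty $Y\subseteq U$, the hierarchy $T|Y$ has as its clusters the nonempty intersections of $Y$ with clusters of $T$.

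Among any three items, exactly one pair lies in a cluster that omits the third item. That third item is the *outlier*. A *query* presents three items and returns their outlier. This is the comparison of [1] whenever two items of a cluster are always closer to each other than either is to an item outside it. The outliers of all triples in $Y$ determine $T|Y$, and a hierarchy that agrees with a given consistent set of answers can be found in polynomial time [18].

### B. Clustering in batches

**Problem 1.** *Given $U$ and $r$, find the unknown hierarchy $T$ using $r$ batches of queries. The queries of a batch may depend only on the answers to earlier batches and on the algorithm's random bits.*

Let $D_r(n)$ be the least worst-case number of queries of a deterministic algorithm for Problem 1. Let $R_r(n)$ be the least worst-case expected number of queries of a randomised algorithm that, for every $T$, succeeds with probability at least $2/3$.

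### C. A recurrence for the exponents

**Definition 1.** For $\sigma\in[0,1]$, let $h_0(\sigma)=0$, and define
$$g_t(\sigma)=\sigma-h_t(\sigma),$$
$$h_{t+1}(\sigma)=\max\{\tau\in[0,\sigma]:\ \tau+g_t(\tau)+g_t(\sigma)\le1\}.\tag{1}$$
Let $s_t=\max\{\sigma:g_t(\sigma)=0\}$, and let $e_r=1/s_r$ for $r\ge1$.

Informally, $Q$ queries in $t$ batches will split a random sample of $Q^\sigma$ items into about $Q^{h_t(\sigma)}$ parts of size $Q^{g_t(\sigma)}$.

**Lemma 1.** *The following hold for every $t\ge0$.*

*(i) The function $g_t$ is continuous and nondecreasing, and $g_{t+1}\le g_t$. In particular, $g_t$ vanishes exactly on $[0,s_t]$, and $s_t\le s_{t+1}$.*

*(ii) The number $s_{t+1}$ is the unique solution of $\sigma+2g_t(\sigma)=1$. If $\sigma\ge s_{t+1}$ and $\tau=h_{t+1}(\sigma)$, then $\tau+g_t(\tau)+g_t(\sigma)=1$.*

*(iii) The numbers $e_r$ are those in Table I.*

*Proof.* See Appendix A. ∎

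### D. Problem complexity

**Theorem 1.** *For every fixed $r$, we have $D_r(n)=\Omega(n^{1+2/r})$.*

*Proof.* Suppose that an algorithm asks at most $Q$ queries, and let $m=\lceil\sqrt{2rQ/n}\,\rceil$. An adversary maintains a partition of $U$ into *blocks*, together with a hierarchy whose leaves are the blocks. A block is either a *group* or a single *discarded* item. Initially $U$ is the only group.

The invariant is that no query lies inside a block. The answers are then determined by the hierarchy on the blocks, and they remain valid whatever hierarchy is later placed inside each block.

Given a batch, colour the items uniformly at random with $m$ colours. The expected number of monochromatic queries is at most $Q/m^2\le n/(2r)$. Fix a colouring with at most this many, and discard one item from each monochromatic query. Split each group into its discarded items and its remaining colour classes, and arrange these in an arbitrary hierarchy. The invariant now holds for the new batch as well, and the adversary answers it.

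After $r$ batches, at least $n/2$ items lie in at most $m^r$ groups. A group with three or more items would leave $T$ undetermined. Hence $m^r\ge n/4$, which gives $Q\ge\frac n{2r}\big((n/4)^{1/r}-1\big)^2$ for $n\ge4$. ∎

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ such that $R_r(n)\ge c\,2^{-r}n^{e_r}$ for all $r\ge1$ and $n\ge n_0$. The same bound holds if the output hierarchy may miss $n/400$ clusters of $T$.*

*Proof.* See Appendix B. ∎

The proof gives each item a random address in a binary tree and tracks how many address bits have been revealed. An algorithm can make fast progress by concentrating on a small part of the tree. We therefore measure progress near a random location and truncate the measure, so that exceptional locations count for little.

## III. A randomised algorithm

### A. Cells

Let $A\subseteq U$ be nonempty. The *position* of $x\notin A$ with respect to $A$ is the cluster of $T|A$ that is the sibling of $x$ in $T|(A\cup\{x\})$. Items with the same position form an *$A$-cell*. For each cell we fix one item of its position, and call it the *anchor* of the cell.

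**Lemma 2.** *Let $A$ be nonempty.*

*(i) If $A\subseteq Y$, then $T|Y$ is determined by $T|A$, the positions of the items of $Y\setminus A$, and the hierarchies $T|((Y\cap Z)\cup\{u\})$ for all $A$-cells $Z$ with anchor $u$.*

*(ii) If $T|A$ is known, one batch of $|A|-1$ queries finds the position of a given item $x\notin A$.*

*(iii) If $A\subseteq B$, every $B$-cell is contained in an $A$-cell.*

*Proof.* Add an edge above the root of $T|A$. Then $T|Y$ arises by subdividing edges and attaching subtrees at the new nodes. The items attached to the edge above a cluster $P$ are exactly those with position $P$. The attached subtrees, and their order, can be read along the path from the root to $u$ in $T|((Y\cap Z)\cup\{u\})$. This proves (i).

For (ii), at each internal node of $T|A$ query $x$ together with one item from each child. Then walk down from the root. At each node, the answer tells whether $x$ is attached above it or on the side of a particular child.

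For (iii), the hierarchy $T|B$ and the position of $x$ with respect to $B$ determine $T|(B\cup\{x\})$, and hence the position of $x$ with respect to $A$. ∎

**Definition 2.** For $\emptyset\ne S\subseteq X\subseteq U$, the pair $(S,X)$ is *resolved* if $T|(S\cup\{x\})$ is known for every $x\in X$.

A pair with $|S|=1$ is resolved from the start. Problem 1 asks us to resolve $(U,U)$.

### B. One batch

Algorithm 1 places the items of $X$ with respect to $S$ *in the same batch in which it finishes learning $T|S$*. It does not yet know which pairs of $S$ are useful helpers, so it tries all pairs that share a $B$-cell.

> **Algorithm 1.** Refine$(A,B,S,X)$
>
> *Input:* $A\subseteq B\subseteq S\subseteq X$, where $(A,X)$ and $(B,S)$ are resolved. All queries below form one batch.
>
> 1. For each $x\in X\setminus B$, let $Z$ be its $A$-cell, with anchor $u$. Ask the $|B\cap Z|$ queries that find the position of $x$ with respect to $(B\cap Z)\cup\{u\}$.
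> 2. For each $p\in S\setminus B$, let $Z$ be its $A$-cell, and let $Z'$ be its $B$-cell, with anchor $u'$. Ask all triples $\{x,p,p'\}$ of distinct items with $x\in X\cap Z$ and $p'\in(S\cap Z')\cup\{u'\}$.

**Lemma 3.** *Algorithm 1 resolves $(S,X)$. If $A,B,S,X$ are prefixes of fixed lengths of a uniformly random ordering of $U$, its expected number of queries is at most*
$$100\,|S|\cdot\frac{|S|}{|B|}\cdot\frac{|X|}{|A|}.$$

*Proof.* See Appendix C. ∎

### C. The full algorithm

Order $U$ uniformly at random and put $Q=n^{e_r}$. For $0\le\sigma\le s_r$, let $U_\sigma$ consist of the first $\lceil Q^\sigma\rceil$ items. Thus $|U_0|=1$ and $U_{s_r}=U$.

> **Algorithm 2.** Resolve$(t,\sigma)$
>
> 1. If $t=0$, return. Otherwise let $\tau=h_t(\sigma)$.
> 2. In batches $1,\dots,t-1$, run Resolve$(t-1,\sigma)$ and Resolve$(t-1,\tau)$ side by side.
> 3. Let $A=U_{h_{t-1}(\sigma)}$, and let $B$ be the larger of $A$ and $U_{h_{t-1}(\tau)}$.
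> 4. In batch $t$, run Refine$(A,B,U_\tau,U_\sigma)$.

**Theorem 3.** *For every hierarchy $T$, the call Resolve$(r,s_r)$ finds $T$ in $r$ batches. It is always correct and asks at most $800\cdot2^rn^{e_r}$ queries in expectation.*

*Proof.* We show by induction that Resolve$(t,\sigma)$ resolves $(U_{h_t(\sigma)},U_\sigma)$. This is trivial for $t=0$. For $t\ge1$, Lemma 1(i) gives $A\subseteq B\subseteq U_\tau\subseteq U_\sigma$. The first recursive call resolves $(A,U_\sigma)$, and so also $(A,U_\tau)$. The second resolves $(U_{h_{t-1}(\tau)},U_\tau)$. Hence Lemma 3 applies and completes the induction. Since $h_r(s_r)=s_r$, the top call resolves $(U,U)$.

By Lemma 3 and (1), the expected cost of each call to Refine is at most
$$800\,Q^{\tau+g_{t-1}(\tau)+g_{t-1}(\sigma)}\le800\,Q,$$
where the factor 8 accounts for rounding. There are $2^r-1$ such calls. ∎

**Corollary 1.** *For every fixed $r$, we have $R_r(n)=\Theta(n^{e_r})$.*

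As an example, take $r=3$. The first batch places all items with respect to the first $n^{4/13}$, and places the first $n^{9/13}$ with respect to the first $n^{6/13}$. The second batch places all items with respect to the first $n^{9/13}$. The third finishes inside the cells. Each step costs $O(n^{21/13})$ queries in expectation.

## IV. A deterministic algorithm

### A. Outline of the algorithm

A fixed sample may lie entirely in one tiny cluster, so we now spread the queries over all items. Call a graph *$w$-joined* if any two disjoint sets of $w$ vertices have an edge between them. We put such a graph on the items and query the three vertices of every two-edge path.

The answers may leave a few items poorly located. We deal with this by splitting the problem into subproblems that overlap slightly.

**Lemma 4.** *Let $w\ge2$ and $E=(6\lceil\log_2w\rceil+5)w+1$. Suppose that all two-edge paths of a $w$-joined graph on $X$ have been queried. Given $Y\subseteq X$ with $|Y|>6E$, we can find, without further queries, proper subsets $Y_1,Y_2$ of $Y$ such that*
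$$|Y_1|,|Y_2|\ge|Y|/3,\qquad|Y_1|+|Y_2|\le|Y|+E,$$
*and $T|Y$ can be computed from $T|Y_1$, $T|Y_2$ and the answers.*

*Proof.* See Appendix D. ∎

> **Algorithm 3.** Deterministic clustering
>
> 1. Start with the list of sets $(U)$, and let $n_t=n^{1-t/r}$.
> 2. For $t=1,\dots,r-1$, let $w=\lfloor n_t/(100\log_2n)\rfloor$. For every listed $X$ with $|X|>6E$, query in batch $t$ the two-edge paths of a sparse $w$-joined graph on $X$. Then split $X$ repeatedly by Lemma 4, until all resulting sets have at most $6E$ items.
> 3. In batch $r$, query all triples inside each listed set. Undo the splits to obtain $T$.

### B. Number of queries

**Theorem 4.** *For every fixed $r$, we have $D_r(n)=O(n^{1+2/r}\log^4n)$.*

*Proof.* We first show that on $N\ge3$ vertices there is a $w$-joined graph with at most $9N^3\ln^2N/w^2$ two-edge paths. Include each edge independently with probability $p=\min\{1,3\ln N/w\}$. If $p=1$, the claim is clear. Otherwise the graph fails to be $w$-joined with probability at most $N^{2w}e^{-pw^2}=N^{-w}\le1/3$. By Markov's inequality, it has more than $N^3p^2$ two-edge paths with probability at most $1/2$. So a suitable graph exists, and we fix one in advance for each $N$ and $w$.

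For large $n$ we have $w\ge2$ and $6E\le n_t$ in every step. Consider the splitting of one set $X$. A split does not increase the sum of $|Y|-E$ over the current sets, and every final set has more than $2E$ items. The final sets therefore have total size at most $2|X|$.

It follows that after batch $t<r$, the listed sets have size at most $n_t$ and total size at most $2^tn$. Batch $t<r$ thus asks $O\big(2^tn\,(n_{t-1}/n_t)^2\log^4n\big)$ queries, and batch $r$ asks at most $2^rn\,n_{r-1}^2$. Finally, $n_{t-1}/n_t=n_{r-1}=n^{1/r}$. ∎

Theorems 1 and 4 show that the deterministic exponent is $1+2/r$. It exceeds $e_r$ for every $r\ge3$. For $r\ge8$, a deterministic algorithm needs $2r-2$ batches to reach the exponent that a randomised one reaches in $r$.

## V. Flat clusterings and practical considerations

### A. Flat clusterings

Often only a few large clusters are wanted, as in [1]. Call a cluster of $T$ *$k$-major* if it belongs to a partition of $U$ into clusters of $T$ that have at least $n/(2k)$ items each.

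**Problem 2.** *Given $U$, $r$ and $k$, use $r$ batches to find a hierarchy that contains every $k$-major cluster of $T$.*

**Theorem 5.** *Fix $r$, let $k$ be sufficiently large, and let $n\ge k^4$. Solving Problem 2 with probability $2/3$ requires $\Omega(nk^{2/(2r-1)})$ expected queries, and $O(n(k\log k)^{2/(2r-1)})$ suffice.*

*Proof.* See Appendix E. ∎

Ignoring logarithms, the number of HITs per item falls from $k^2$ in one batch to $k^{2/3}$ in two and $k^{2/5}$ in three.

### B. Noise and other kinds of HITs

Suppose that each answer is correct with probability at least $1/2+\eta$, independently of all others, including repetitions of the same query. We can repeat each query $O(\eta^{-2}\log n)$ times within its batch and take the majority. With high probability this reproduces the noise-free run. For constant $\eta>0$, the randomised exponents are therefore unchanged.

A HIT that returns $T|Y$ for a set $Y$ of bounded size can be simulated by a bounded number of simultaneous triples, so such HITs change only the constants. The bounds for Problem 1 also hold for learning an unrooted binary tree from quartets. Indeed, after rooting the tree at a fixed leaf, a triple is one quartet, and a quartet is determined by at most four triples.

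## VI. Conclusion and Future Work

For every fixed number of batches, we have determined how many outlier queries are needed to learn a binary hierarchy. The bounds are tight up to a constant factor for randomised algorithms, and up to a factor $O(\log^4n)$ for deterministic ones. The second batch saves a factor of order $n$, and from the third batch on randomisation changes the exponent.

It remains to close the logarithmic gap and to find the exact dependence on $r$ when $r$ grows with $n$. Our algorithms also assume that the answers, apart from independent noise, come from a binary hierarchy. We do not know the trade-off for nodes of higher degree, or for approximately minimising the number of violated comparisons on arbitrary inputs in the spirit of [1].

## Appendix

### A. Proof of Lemma 1

Suppose that $g_t$ is continuous and nondecreasing with $0\le g_t(\sigma)\le\sigma$, as holds for $t=0$. Then $\varphi(\tau)=\tau+g_t(\tau)$ is continuous and strictly increasing, with $\varphi(0)=0$ and $\varphi(1)\ge1$. By (1),
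$$g_{t+1}(\sigma)=\max\{0,\ \sigma-\varphi^{-1}(1-g_t(\sigma))\}.$$
The second entry is continuous and strictly increasing, and it vanishes exactly when $\sigma+2g_t(\sigma)=1$. This gives (ii) and the same properties for $g_{t+1}$.

Clearly $g_1\le g_0$. Decreasing $g_t$ enlarges the set in (1), so $g_{t+1}\le g_t$ by induction. This proves (i).

For (iii), we solve $\tau+g_t(\tau)=1-g_t(\sigma)$ and put $g_{t+1}(\sigma)=\sigma-\tau$. This gives the following table, in which the first interval for each $t$ begins at $s_t$.

| $t$ | Interval | $g_t(\sigma)$ |
|---|---|---|
| 1 | $[1/3,\,1]$ | $(3\sigma-1)/2$ |
| 2 | $[1/2,\,7/9]$ | $(8\sigma-4)/5$ |
| 2 | $[7/9,\,1]$ | $(5\sigma-3)/2$ |
| 3 | $[13/21,\,7/9]$ | $(21\sigma-13)/13$ |
| 3 | $[7/9,\,4/5]$ | $(51\sigma-33)/26$ |
| 3 | $[4/5,\,1]$ | $(7\sigma-5)/2$ |
| 4 | $[39/55,\,7/9]$ | $(55\sigma-39)/34$ |
| 4 | $[7/9,\,4/5]$ | $(7\sigma-5)/4$ |
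| 4 | $[4/5,\,121/147]$ | $(159\sigma-117)/68$ |
| 4 | $[121/147,\,1]$ | $(9\sigma-7)/2$ |
| 5 | $[7/9,\,4/5]$ | $(297\sigma-231)/178$ |
| 5 | $[4/5,\,121/147]$ | $(337\sigma-263)/178$ |
| 5 | $[121/147,\,139/165]$ | $(242\sigma-192)/89$ |
| 5 | $[139/165,\,1]$ | $(11\sigma-9)/2$ |

Each row is checked by one substitution. In the last row for each $t\ge2$ we have $\tau\le s_{t-1}$, so that $g_{t-1}(\tau)=0$. In its other rows, $\tau$ lies in the first interval listed for $t-1$.

Solving $\sigma+2g_5(\sigma)=1$ on the third interval for $g_5$ gives $s_6=473/573$.

Next take $\sigma=2895/3383$ and $\tau=2651/3383$. The table gives $g_5(\sigma)=699/3383$ and $g_5(\tau)=33/3383$. Hence $h_6(\sigma)=\tau$. Since $\sigma+2(\sigma-\tau)=1$, we get $s_7=2895/3383$.

For $r\ge8$ we use induction on $r$. We claim that
$$s_t\ge(t+\tfrac12)/r\qquad(1\le t\le r-2).\tag{2}$$
For $t\le5$, the values above satisfy $s_t\ge(t+\frac12)/8$. For $t\ge6$ it suffices that $s_t\ge(t+\frac12)/(t+2)$. This holds for $s_6$ and $s_7$, and also for $s_t=(t-1)/t$ when $t\ge8$.

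Now let $\sigma=(r-1)/r$, so that $h_1(\sigma)=1/(2r)$. Suppose that $h_t(\sigma)=(t-\frac12)/r$ for some $t\le r-2$. By (2), the value $\tau=(t+\frac12)/r$ has $g_t(\tau)=0$, and it gives equality in (1). Hence $h_{t+1}(\sigma)=\tau$. We arrive at $g_{r-1}(\sigma)=1/(2r)$, so $\sigma+2g_{r-1}(\sigma)=1$ and $s_r=(r-1)/r$. ∎

### B. Proof of Theorem 2

Give each item an independent, uniformly random, infinite binary string. Let $T$ be the hierarchy whose clusters are the nonempty sets of items that share a given prefix. Fix an algorithm, and let $Q$ be its expected number of queries on this random $T$.

We answer a query by revealing its three strings up to and including the first position at which they are not all equal. This determines the outlier. Let $\rho_t(x)$ be the number of bits of $x$ revealed after $t$ batches. The *history* consists of the algorithm's random bits and all revealed bits. The strings are read one bit at a time, and the choice of the next bit depends only on the history. So, given the history, the unrevealed bits are independent and uniform.

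Let $\omega$ be one more random string, independent of everything else. Let $W_t(j)$ be the number of items $x$ that agree with $\omega$ on the first $j$ bits and have $\rho_t(x)>j$. For $N>0$, define
$$F_t(j,N)=\mathbb E\min\{1,\ 2^jW_t(j)/N\}.$$
Then $F_0=0$, and $F_t$ is nonincreasing in $N$.

**Lemma 5.** *For integers $0\le a,b\le j$, we have*
$$F_{t+1}(j,N)\le F_t(a,N)+F_t(b,2^j)+3Q\,2^{a+b-2j}/N.$$
*If $b=j$, the second term on the right can be dropped.*

*Proof.* Let $V$ be the set of items that agree with $\omega$ on the first $j$ bits. For $i\in\{a,b\}$, let $V_i=\{x\in V:\rho_t(x)>i\}$. Conditional on everything except the bits of $\omega$ after position $i$, the expectation of $|V_i|$ is $2^{i-j}W_t(i)$. Since $\min\{1,\cdot\}$ is concave,
$$\mathbb E\min\{1,2^j|V_a|/N\}\le F_t(a,N),$$
$$\Pr[V_b\ne\emptyset]=\mathbb E\min\{1,|V_b|\}\le F_t(b,2^j).$$

Consider pairs $(q,x)$, where $q$ is a query of batch $t+1$ and $x\in q$. Call the pair *eligible* if $\rho_t(x)\le a$, and $\min\{\rho_t(y),j\}\le b$ for all $y\in q$. Eligibility is determined by the history after $t$ batches. Let $M$ be the number of eligible pairs with $q\subseteq V$.

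For an eligible pair with $q=\{x,y,z\}$, condition on that history and on the string of $z$. The strings of $x$, $y$ and $\omega$ agree with it on the first $j$ bits independently, with probabilities at most $2^{a-j}$, $2^{b-j}$ and $2^{-j}$. Hence $\mathbb EM\le3Q\,2^{a+b-3j}$.

Suppose that $V_b=\emptyset$ or $b=j$. Let $x\notin V_a$ be counted by $W_{t+1}(j)$. Then bit $j+1$ of $x$ was first revealed in batch $t+1$, by a query $q$ whose strings share their first $j$ bits. So $q\subseteq V$, and $(q,x)$ is eligible. Thus $W_{t+1}(j)\le|V_a|+M$. Combining the three estimates proves the lemma. ∎

Put $L=\log_2(n^{e_r})$ and $\varepsilon=Q/n^{e_r}$. We claim that for $0\le t\le r$ and $\sigma\in[s_t,1]$,
$$F_t\big(\lceil Lh_t(\sigma)\rceil,\,2^{L\sigma}\big)\le12(2^t-1)\varepsilon.\tag{3}$$
This holds for $t=0$. For the induction step, let $\sigma\ge s_{t+1}$ and $\tau=h_{t+1}(\sigma)$. Apply Lemma 5 with
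$$j=\lceil L\tau\rceil,\quad a=\lceil Lh_t(\sigma)\rceil,\quad b=\lceil Lh_t(\tau)\rceil,\quad N=2^{L\sigma}.$$
By Lemma 1(i) we have $a,b\le j$ and $\sigma\ge s_t$. We bound the three terms in turn.

- The first is bounded by the induction hypothesis for $\sigma$.
- If $\tau<s_t$, then $b=j$ and the second is dropped. Otherwise it is at most $F_t(b,2^{L\tau})$, which is bounded by the induction hypothesis for $\tau$.
- By Lemma 1(ii), we have $a+b-2j-L\sigma\le2-L\big(\tau+g_t(\tau)+g_t(\sigma)\big)=2-L$. So the third is at most $12\varepsilon$.

The sum is at most $12(2^{t+1}-1)\varepsilon$, which proves (3).

Now take $t=r$ and $\sigma=s_r$, so that $2^{L\sigma}=n$ and the depth in (3) is $j=\lceil\log_2n\rceil$. Sort the items into $2^j$ *bins* by their first $j$ bits. Call a bin *touched* if one of its items has $\rho_r(x)>j$. Since $2^j\ge n$, inequality (3) says that the expected fraction of touched bins is at most $12\cdot2^r\varepsilon$. This fraction exceeds $1/200$ with probability at most $2400\cdot2^r\varepsilon$.

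Let $\nu=n/2^j\in(1/2,1]$. The expected fraction of bins with exactly three items is $e^{-\nu}\nu^3/6+o(1)$, and $e^{-\nu}\nu^3/6>1/80$. Changing one string changes the number of these bins by at most two. By the bounded differences inequality, their fraction is at least $1/100$ with probability $1-o(1)$. So, except with probability $2400\cdot2^r\varepsilon+o(1)$, at least $n/200$ bins are untouched and have exactly three items.

Condition on the final history and on the first $j$ bits of all strings. The output is now fixed. In each untouched bin with three items, one of the three pairs is a cluster of $T$. This pair is uniformly random, independently across bins, and the output contains at most one of the three pairs. Each of these clusters is therefore missed with probability at least $2/3$, and with probability $1-o(1)$ more than $n/400$ are missed.

The success probability is thus at most $2400\cdot2^r\varepsilon+o(1)$, where the last term depends only on $n$. For it to reach $2/3$ we need $\varepsilon\ge c\,2^{-r}$. ∎

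### C. Proof of Lemma 3

*Correctness.* Let $x\in X\setminus B$. Step 1, together with Lemma 2(i) applied to $A\subseteq B\cup\{x\}$, gives the position of $x$ with respect to $B$. By Lemma 2(i) applied to $B\subseteq S\cup\{x\}$, it remains to know all triples inside
$$\big((S\cup\{x\})\cap Z'\big)\cup\{u'\},$$
for every $B$-cell $Z'$ with anchor $u'$. Such a triple can be written as $\{x',p,p'\}$ with $x'\in X\cap Z'$, $p\in S\cap Z'$ and $p'\in(S\cap Z')\cup\{u'\}$. By Lemma 2(iii), the items $x'$ and $p$ share an $A$-cell, so step 2 asks this triple.

*Cost.* For $p\in S\setminus A$, let $\alpha(p)$ be the number of items of $X$ in the $A$-cell of $p$. Let $\beta(p)$ be the number of items of $S$ in the $B$-cell of $p$, or $1$ if $p\in B$. The two steps together ask at most $\sum_{p\in S\setminus A}\alpha(p)\beta(p)$ queries.

Let $p,x,y$ be the items at three fixed places of the ordering, all after $A$. If they share an $A$-cell, inserting them into $T|A$ creates three internal nodes that form a connected subtree. So $x$ and $y$ are within four edges of $p$ in $T|(A\cup\{p,x,y\})$. At most eight other leaves of a binary tree are that close to $p$.

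Given $p$ and the set $A\cup\{x,y\}$, the pair $(x,y)$ is a uniformly random ordered pair from that set. Hence the three items share a cell with probability at most $64/|A|^2$. In the same way, $p$ and $x$ share a cell with probability at most $8/|A|$. Therefore
$$\mathbb E\,\alpha(p)^2\le1+24\frac{|X|}{|A|}+64\frac{|X|^2}{|A|^2}\le100\frac{|X|^2}{|A|^2}.$$
The same argument gives $\mathbb E\,\beta(p)^2\le100|S|^2/|B|^2$. Apply the Cauchy–Schwarz inequality and sum over the at most $|S|$ places of $p$. ∎

### D. Proof of Lemma 4

Choose any hierarchy $H$ on $Y$ that agrees with the answers to the queries inside $Y$. Walking down to the larger child, find a cluster $C$ of $H$ with $|Y|/3\le|C|\le2|Y|/3$. Order the items $z\in Y\setminus C$ by the size of the smallest cluster of $H$ containing $C\cup\{z\}$, breaking ties arbitrarily. Draw an arc $z\to z'$ if $z$ precedes $z'$ and the two have a common neighbour in $C$.

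For any $w$ items outside $C$, fewer than $w$ items of $C$ have no neighbour among them. Since $|C|\ge2w$, we obtain:

(∗) *If one set of $w$ items entirely precedes another, there is an arc from the first set to the second.*

*Finding a pivot.* Let $\lambda=\lceil\log_2w\rceil$. Cut the first $3w(2\lambda+1)$ items of the order into consecutive layers $L_{-\lambda},\dots,L_\lambda$ of size $3w$. There are enough items, because $|Y\setminus C|>2E$.

Take any set $P_0$ of $w$ items of $L_0$. Counting empty paths, it reaches $w$ items of $L_0$. If a set $P_i$ reaches $w$ items of $L_i$, then by (∗) it reaches more than $2w$ items of $L_{i+1}$. So some subset $P_{i+1}$ with at most $\lceil|P_i|/2\rceil$ items reaches $w$ of them. After $\lambda$ steps a single item remains.

Hence all but fewer than $w$ items of $L_0$ reach $w$ items of $L_\lambda$. Symmetrically, all but fewer than $w$ are reached from $w$ items of $L_{-\lambda}$. Choose $y\in L_0$ with both properties.

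Let $O$ be the set of items reachable from $y$. Let $C'$ be the set of items of $C$ that have a neighbour from which $y$ is reachable. Fewer than $w$ items of $C$ lie outside $C'$. By (∗), fewer than $w$ of the items after $L_\lambda$ lie outside $O$. So
$$|C'|+|O|\ge|Y|-(6\lambda+5)w=|Y|-E+1.\tag{4}$$

*The split is valid in $T$.* For $z\in Y\setminus C$ with a neighbour $c\in C$, let $K(z)$ be the largest cluster of $T|Y$ that contains $c$ but not $z$. This does not depend on $c$. Indeed, for two neighbours $c,c'\in C$, the triple $\{c,z,c'\}$ was queried, and its outlier is $z$ in $H$ and hence in $T$.

Suppose that $z\to z'$, with common neighbour $c$. The triple $\{z,c,z'\}$ was queried. By the choice of the order, its outlier in $H$, and hence in $T$, is not $z$. So $z'\notin K(z)$, which implies $K(z)\subseteq K(z')$. Following the arcs into and out of $y$, we see that $K(y)$ contains $C'$ and is disjoint from $O$.

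*The two subsets.* Fix $c\in C'$, and let $Y_1=Y\setminus O$ and $Y_2=(Y\setminus C')\cup\{c\}$. They contain $C$ and $Y\setminus C$ respectively, so each has at least $|Y|/3$ items. By (4), we have $|Y_1|+|Y_2|\le|Y|+E$, which also shows that both are proper subsets.

The smallest cluster $K$ of $T|Y$ that contains $C'$ lies inside $Y_1$. So $K$ and $T|K$ can be read from $T|Y_1$. Finally, $(Y\setminus K)\cup\{c\}\subseteq Y_2$, and substituting $T|K$ for the leaf $c$ in $T|((Y\setminus K)\cup\{c\})$ gives $T|Y$. ∎

### E. Proof of Theorem 5

*Upper bound.* The common refinement of two partitions into clusters consists of parts of those partitions. Hence there is a finest partition into clusters with at least $n/(2k)$ items, and every $k$-major cluster is a union of its parts. Let $S$ be the first $s=\lceil2k\ln(20k)\rceil$ items of a random ordering. With probability at least $9/10$, it meets all of the at most $2k$ parts.

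Let $m=s^{2/(2r-1)}$, and let $A_t$ be the first $\lceil m^{t-1/2}\rceil$ items, so that $A_r=S$. Let $A_0$ consist of the first item. In batch 1, ask all triples of $S$ and run Refine$(A_0,A_0,A_1,U)$. In batch $t\ge2$, run Refine$(A_{t-1},A_t,A_t,U)$. Since $s^3\le n$, Lemma 3 shows that this resolves $(S,U)$ with $O(nm)$ expected queries.

Output any hierarchy with the restriction $T|S$ and the positions found. If $S$ meets all parts, then an item $x\notin S$ belongs to a $k$-major cluster $K$ exactly when its position is contained in $K\cap S$. So $K$ is the largest cluster of the output whose intersection with $S$ is $K\cap S$.

*Lower bound.* Decreasing $k$ only makes the problem easier, so we may assume that $k=2^\kappa$. Use the random hierarchy of Appendix B. Let $\mu=(\kappa-1)/(r-\frac12)$ and $j_t=\lceil(t-\frac12)\mu\rceil$, so that $j_r=\kappa-1$. Apply Lemma 5 with $N=n$. Take $a=b=0$ and $j=j_1$ for batch 1, and $a=j_{t-1}$ and $b=j=j_t$ for batch $t\ge2$. This gives
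$$F:=F_r(\kappa-1,n)\le6rQ\,2^{-\mu}/n.$$

By the Chernoff bound, with probability $1-o(1)$ as $k$ grows, every prefix of length $\kappa$ is shared by at least $n/(2k)$ items. All prefix classes of length at most $\kappa$ are then $k$-major. The clusters at depth $\kappa$ of a correct output must therefore be the prefix classes of length $\kappa$.

Consider the classes of length $\kappa-1$. If each contains at least $n/(2k)$ items whose $\kappa$th bit has been revealed, the quantity averaged in $F$ is at least $1/4$ for every $\omega$. So this happens with probability at most $4F$.

Otherwise, provided that these classes all have at least $n/k$ items, one of them has at least $n/(2k)$ items with unrevealed $\kappa$th bit. Given the history and the first $\kappa-1$ bits of all strings, the output splits these items correctly with probability at most $2^{1-n/(2k)}$.

The success probability is thus at most $4F+o(1)$. This forces $Q=\Omega(n2^\mu)=\Omega(nk^{2/(2r-1)})$. ∎
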